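# A Short Proof of Size Consistency for Dynamic Network Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test for anomalies in a dynamic network should not react to the number of nodes or messages that happen to be observed. La Fond, Neville and Gallagher proposed three statistics for this purpose: Probability Mass Shift, Probabilistic Degree Distance and Triangle Probability. Their main result is that all three are size consistent. We replace their three separate derivations with one short argument that uses only the law of large numbers. The degree statistic needs a condition on the bin endpoints that the original statement does not spell out. We show that the statement can fail without it, and that a vanishing shift of the degrees removes the need for it. Markov's inequality then gives node sampling bounds that do not depend on the size of the population.

**Table I. Glossary of terms**

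| Symbol | Meaning |
|---|---|
| $V^*$, $N$ | Population of nodes and its size |
| $P^*_t$ | Message probabilities on the population, for graph $t$ |
| $V_t$, $P_t$ | Sampled nodes and the message probabilities conditioned on them |
| $W_t$, $m_t$ | Observed message counts and their total |
| $\widehat P_t$ | Observed frequencies $W_t/m_t$ |
| $U$, $n$ | Node set on which a statistic is evaluated and its size |

## 1. Introduction

Two days of traffic on an e-mail network may follow the same pattern while differing greatly in volume. La Fond, Neville and Gallagher [6] call a statistic *size consistent* if the effect of such differences disappears as more messages and nodes are seen. Their main result, stated as the three theorems of their Section 4.2, is that Mass Shift ($MS$), Probabilistic Degree Distance ($PDD$) and Triangle Probability ($TP$) have this property. An earlier paper [5] treats a fixed node set. There is also a journal version [7], which we have not been able to consult. We know of no other proof, and our comparisons are with [6].

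The proofs in [6] expand each statistic separately and follow its normalizing constants with Slutsky's theorem. The degree analysis also uses Wald's equation, a Taylor approximation, and assumptions on neighborhood sizes and on the spread of mass within rows. All of this can be avoided, because each statistic is built from scale-invariant ratios of sums of nonnegative terms.

The tools are classical. Our edge limit is the continuous mapping argument [8]. Both the plug-in principle and the fact that every possible edge is eventually seen are already noted in [6]. Computing expected totals of a sampled subgraph term by term goes back at least to Frank [2]. Klusowski and Wu [4] and Bhattacharya, Das and Mukherjee [1] study motif counts when much of the graph is unobserved. That problem is harder, and [1] sets aside the nearly complete samples considered here as its easy case.

This paper contributes:

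- One proof for all three statistics, with almost sure convergence and no moment calculations (Theorems 1–4).
- A counterexample to the $PDD$ theorem for arbitrary bins, and a version that holds for every model (Claim 1 and Theorem 3).
- Bounds that extend the node limit to growing populations (Theorems 5 and 6). These are not needed for the main result.

## 2. Problem Definition and Data Model

We use the model of [6]. Let $V^*$ be a finite set of $N$ nodes, and let $P^*$ be a nonnegative matrix on $V^*$ whose cells sum to 1. A graph $G=(V,W)$ arises as follows:

- A subset $V\subseteq V^*$ of a given size is chosen uniformly.
- The restriction of $P^*$ to $V$ is rescaled to total mass 1, giving $P$.
- Cells are drawn independently from $P$, and $W$ counts the first $m$ draws. We put $\widehat P=W/m$.

A *delta statistic* compares two such graphs $G_1,G_2$, generated from $P_1^*,P_2^*$. Cells are ordered pairs, but the theorems and their proofs are unchanged for unordered pairs. As in [6], a statistic is considered only on node sets where its definition makes sense, that is, where its denominators are positive.

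## 3. Properties of the Test Statistic

### 3.1 Size Consistency

**Definition 1** ([6]). An empirical statistic $\widehat S$ is *size consistent* for $S$ if

$$\widehat S(G)\to S(P)\ \text{ as } m\to\infty, \qquad\text{and}\qquad S(P)\to S(P^*)\ \text{ as } |V|\to N.$$

We call these the *edge limit* and the *node limit*. For a delta statistic, each limit is taken in both graphs. (The displayed definition for delta statistics in [6] interchanges the two limit subscripts. We follow the pairing used in all of its proofs.)

### 3.2 Local Ratios

Let $X,Y$ be nonnegative matrices. A *term* is a product of entries $x_{ij},y_{ij}$ and indicators $I[x_{ij}>0],I[y_{ij}>0]$, attached to a set of nodes that contains all of its indices. The empty product 1 is allowed. A *local sum* $F$ is a finite sum of terms, and $F_U$ retains those terms whose nodes all lie in $U$.

The examples we need are the counts $n=|U|$, $\binom n2$ and $\binom n3$, together with

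$$A(X)=\sum_{ij}I[x_{ij}>0],\qquad M(X)=\sum_{ij}x_{ij},\qquad R_i(X)=\sum_j x_{ij},$$

$$Q(X,Y)=\sum_{ij}x_{ij}y_{ij},\qquad T(X)=\sum_{ijk}x_{ij}x_{ik}x_{jk}.$$

All indices lie in $U$, so $R_i=0$ if $i\notin U$, and $T$ runs over triples of distinct nodes. A product of local sums is a local sum: multiply out, and attach each product of terms to the union of their node sets.

**Definition 2.** A *local ratio* is a quotient $q_U=F_U/H_U$ of local sums that is unchanged when $X$ or $Y$ is multiplied by a positive constant.

We take $U=V$ for one graph, $U=V_1\cap V_2$ for two, and $U=V^*$ for the population value. The empirical value is obtained by substituting $\widehat P_t$ for $P_t$.

**Theorem 1. Size Consistency of Local Ratios.** *Every local ratio is size consistent, and its edge limit holds almost surely.*

*Proof.* By the strong law of large numbers, almost surely $\widehat p_{ij}\to p_{ij}$ in each of the finitely many cells. The indicators converge too: a cell with $p_{ij}=0$ is never drawn, and a cell with $p_{ij}>0$ eventually has $\widehat p_{ij}>0$. Hence every term converges, and so does the ratio. This is the edge limit.

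On $U$, each $P_t$ is a positive multiple of $P_t^*$, so

$$q_U(P_1,P_2)=q_U(P_1^*,P_2^*). \tag{1}$$

Integers $|V_t|$ that tend to $N$ are eventually equal to $N$, and then $U=V^*$. This is the node limit. $\square$

Since eventually $V_t=V^*$, the two limits may also be taken together, at any relative rate.

## 4. Network Statistics

### 4.1 The Three Size Consistent Statistics

**Probability Mass Shift.** On $U=V_1\cap V_2$, divide each matrix by the mean $M/A$ of its nonzero cells. Mass Shift is the normalized squared distance between the results:

$$MS(X,Y)=\binom n2^{-1}\sum_{ij}\left(\frac{A(X)}{M(X)}x_{ij}-\frac{A(Y)}{M(Y)}y_{ij}\right)^2 .$$

**Theorem 2.** *$\widehat{MS}=MS(\widehat P_1,\widehat P_2)$ is size consistent, with limit $MS(P_1^*,P_2^*)$.*

*Proof.* We have $MS=C(X,X)-2C(X,Y)+C(Y,Y)$, where

$$C(X,Y)=\frac{A(X)\,A(Y)\,Q(X,Y)}{\binom n2\,M(X)\,M(Y)}$$

is a local ratio. Apply Theorem 1. $\square$

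**Probabilistic Degree Distance.** Here each graph uses its own node set $U=V_t$. The probabilistic degree of node $i$ is the local ratio

$$PD_i(X)=\frac{n\,R_i(X)}{M(X)}.$$

Fix bins $[kc,(k+1)c)$, $k=0,1,\dots$, of width $c>0$. Let $h_k(X)$ be the fraction of the nodes of $U$ whose degree lies in bin $k$, and put

$$PDD(X,Y)=\sum_k\big(h_k(X)-h_k(Y)\big)^2 .$$

The bins in [6] are required to encompass the degrees. This has to be understood in the following sense, which holds for all but countably many widths $c$:

> **(B)** For $t=1,2$, no degree with $0<PD_i(P_t)<|V_t|$ is a bin endpoint.

**Theorem 3.** *(a) $\widehat{PDD}=PDD(\widehat P_1,\widehat P_2)$ is size consistent under (B), with limit $PDD(P_1^*,P_2^*)$.*

*(b) If $m_t^{-1/3}$ is added to each empirical degree of $G_t$ before binning, the same holds without (B).*

*Proof.* The node limit holds because eventually $V_t=V^*$. For the edge limit, it suffices that almost surely every node is eventually placed in its true bin.

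(a) By Theorem 1 each empirical degree converges to the true degree, which settles degrees interior to a bin. A node of degree $0$ or $|V_t|$ has none or all of the messages in its row, so its empirical degree is exact.

(b) Hoeffding's inequality [3] states that $\Pr(|B/m-\rho|\ge s)\le 2e^{-2ms^2}$ for $B\sim \mathrm{Bin}(m,\rho)$. An empirical degree has the form $nB/m$, so its error exceeds $m^{-1/3}$ with probability at most $2\exp(-2m^{1/3}/n^2)$. This is summable in $m$. By the Borel–Cantelli lemma, the shifted degree eventually lies in $[PD_i,\,PD_i+2m^{-1/3}]$. For large $m$ this interval is inside the bin of $PD_i$. $\square$

**Triangle Probability.** This measure of transitivity is

$$TP(X)=\frac{A(X)^3\,T(X)}{\binom n3\,M(X)^3}.$$

The formula agrees with that of [6], since $M=1$ for $\widehat P$, $P$ and $P^*$ on their own node sets.

**Theorem 4.** *$\widehat{TP}=TP(\widehat P)$ is size consistent, with limit $TP(P^*)$.*

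*Proof.* It is a local ratio, so Theorem 1 applies. $\square$

This completes the proof of the main result.

The proof also covers the bias-corrected forms of $\widehat{MS}$ and $\widehat{TP}$ in [6]. The first subtracts at most $\sum_t A(\widehat P_t)^2/m_t$, which tends to 0. The second multiplies by $1-3/m$, which tends to 1. Finally, suppose that every node of $V$ has positive degree and that $V$ is replaced by the set of nodes seen in messages. Nothing changes, because that set is eventually $V$.

### 4.2 Size Inconsistency at Bin Endpoints

Condition (B) reflects a real defect of the unshifted statistic.

**Claim 1.** *Without (B), $\widehat{PDD}$ need not converge to $PDD$, even in probability and with all nodes observed.*

*Proof.* Let $V_1=V_2=V^*=\{1,2,3\}$ and $c=3/2$. Draw two independent graphs, each with an odd number $m$ of messages, from $p_{12}=1/2$, $p_{23}=p_{31}=1/4$. The degrees are $3/2,\ 3/4,\ 3/4$, and the true distance is 0.

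In each graph, node 1 has empirical degree below $3/2$ with probability exactly $1/2$, by binomial symmetry. With probability tending to 1, its degree is below 3 and the other two nodes lie in the first bin. Each histogram is therefore $(1,0)$ or $(2/3,1/3)$, with probabilities tending to $1/2$. Hence $\Pr(\widehat{PDD}=2/9)\to1/2$. $\square$

In fact (B) is necessary for the two histograms to be estimated consistently. Suppose that node $i$ violates it at an endpoint $e$. All nodes of true degree below $e$ eventually have empirical degree below $e$. By the central limit theorem, node $i$ joins them with probability tending to $1/2$. When it does, the histogram has excess mass at least $1/n$ below $e$.

### 4.3 Growing Populations

For a fixed population the node limit is immediate. One may ask for more: convergence when the model changes with $N$ and only the *fraction* of missing nodes tends to 0. Identity (1) gives this as well.

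Say that a local ratio has *order* $r$ if every term of its numerator and denominator has at most $r$ nodes. Counting nodes in the formulas above, $PD_i$, $C$ and $TP$ have orders 3, 6 and 9. A star denotes a population value.

**Theorem 5. Uniform Node Limit for Local Ratios.** *Let $q$ have order $r$, and let each node be missing from the random set $U$ with probability at most $\delta$. For $0<\eta\le1$, with probability at least $1-4r\delta/\eta$, the value $q_U$ in (1) is defined and satisfies $|q_U-q^*|\le\eta q^*$.*

*Proof.* By (1), we may evaluate all terms at $P_1^*,P_2^*$. Each term is nonnegative and is lost with probability at most $r\delta$. So $F^*-F_U$ is nonnegative with mean at most $r\delta F^*$. By Markov's inequality,

$$(1-\eta/2)F^*\le F_U\le F^*$$

except with probability $2r\delta/\eta$. The same is true of $H$. When both bounds hold, $H_U>0$ and

$$(1-\eta/2)\,q^*\le q_U\le \frac{q^*}{1-\eta/2}\le(1+\eta)\,q^*. \qquad\square$$

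For the next statement, set a statistic to 0 on any sample where it is undefined. Write $C^*_{st}=C(P_s^*,P_t^*)$. Let $\beta_t(\eta)$ be the fraction of nodes $i\in V^*$ for which the interval $[(1-\eta)PD_i(P_t^*),\,(1+\eta)PD_i(P_t^*)]$ meets more than one bin.

**Theorem 6.** *Suppose that every sampled node set has size at least $(1-\delta)N$, and let $0<\eta\le1$. For every $N\ge3$ and all population matrices,*

$$\Pr\Big(|MS(P_1,P_2)-MS^*|>2\eta\,(C_{11}^*+C_{22}^*)\Big)\le 144\,\delta/\eta,$$

$$E\,|PDD(P_1,P_2)-PDD^*|\le 4\beta_1(\eta)+4\beta_2(\eta)+104\,\delta/\eta,$$

$$\Pr\Big(|TP(P)-TP^*|>\eta\,TP^*\Big)\le 36\,\delta/\eta .$$

*Proof.* The third bound is Theorem 5 with $r=9$.

For the first, a node is missing from $V_1\cap V_2$ with probability at most $2\delta$. Apply Theorem 5 with $r=6$ to the three ratios $C$. Outside an event of probability $144\delta/\eta$, the error is at most $\eta(C_{11}^*+2C_{12}^*+C_{22}^*)$. Since $MS^*\ge0$, we have $2C_{12}^*\le C_{11}^*+C_{22}^*$, and the bound follows.

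For the second, call a node *good* in graph $t$ if it lies in $V_t$ and its degree under $P_t$ is defined and in the same bin as under $P_t^*$. Let $b_t$ be the fraction of $V^*$ that is not good. Theorem 5 with $r=3$, applied to each node, gives

$$E\,b_t\le\beta_t(\eta)+\delta+12\delta/\eta\le\beta_t(\eta)+13\delta/\eta .$$

Count the good nodes in each bin and divide by $N$. The resulting vector has mass $1-b_t$ and lies below both probability vectors $h(P_t)$ and $h(P_t^*)$. Hence $\|h(P_t)-h(P_t^*)\|_1\le2b_t$. As $|u^2-v^2|\le2|u-v|$ on $[-1,1]$,

$$|PDD(P_1,P_2)-PDD^*|\le4(b_1+b_2).$$

This also holds if some $P_t$ is undefined, since then $b_t=1$ and $PDD^*\le2$. Take expectations. $\square$

Now take $\eta=\sqrt\delta$ and let $\delta\to0$ along any sequence of models. Triangle Probability converges in relative error. Mass Shift converges on the scale $C_{11}^*+C_{22}^*$, which is bounded if, for example, no cell exceeds a fixed multiple of the mean nonzero cell. The degree distance converges whenever the fractions $\beta_t(\sqrt\delta)$ of degrees near an endpoint tend to 0. No assumption on neighborhood sizes or on the spread of mass within rows is used.

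## 5. Conclusions

Mass Shift, probabilistic degrees and Triangle Probability are all built from scale-invariant ratios of nonnegative local sums. Their size consistency follows from one application of the law of large numbers, and the uniform node bounds follow from Markov's inequality. The only obstruction is a degree lying exactly on a bin endpoint, and a vanishing shift removes it. A new statistic can be shown to be size consistent simply by writing it as a local ratio.

## References

[1] B. B. Bhattacharya, S. Das and S. Mukherjee. Motif estimation via subgraph sampling: the fourth moment phenomenon. arXiv:2011.03026, 2020.

[2] O. Frank. Sampling and estimation in large social networks. *Social Networks*, 1:91–101, 1978.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[4] J. M. Klusowski and Y. Wu. Counting motifs with graph sampling. arXiv:1802.07773, 2018.

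[5] T. La Fond, J. Neville and B. Gallagher. Anomaly detection in dynamic networks of varying size. arXiv:1411.3749, 2014.

[6] T. La Fond, J. Neville and B. Gallagher. Size-consistent statistics for anomaly detection in dynamic networks. arXiv:1608.00712, 2016.

[7] T. La Fond, J. Neville and B. Gallagher. Designing size consistent statistics for accurate anomaly detection in dynamic networks. *ACM Transactions on Knowledge Discovery from Data*, 12(4), 2018. doi:10.1145/3185059.

[8] H. B. Mann and A. Wald. On stochastic limit and order relationships. *Annals of Mathematical Statistics*, 14:217–226, 1943.
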